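\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{cor}{{\sc Corollary}}
\newtheorem{defn}{{\sc Definition}}
\newtheorem{obs}{{\sc Observation}}
\newenvironment{proof}{\noindent{\sl Proof\/}:\enspace}{\hfill$\blacksquare$\vspace{12pt}}
\newcommand{\Eff}{\textsc{Eff}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{Optimal Robust Mechanisms in Unbalanced Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private-value markets in which each trader buys or sells at most one unit. The designer knows each trader's marginal distribution, but not the joint distribution, and maximizes worst-case expected gains from trade. Even a planner who observes all types can guarantee only the first-best gains of the comonotone distribution.

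With at least three traders on each side, we construct one prior-free mechanism that is dominant strategy incentive compatible, ex-post individually rational and budget-balanced. It attains the planner's guarantee \emph{exactly} whenever comonotone demand and supply differ by at least four units at all prices at which trade is possible. It is then optimal among all mechanisms. The condition holds for arbitrary marginals if traders fall into groups with a common marginal and no total of buyer group sizes is within three of a total of seller group sizes.

Conversely, if comonotone demand and supply can be equal and positive, and densities are bounded away from zero, then dominant strategies, individual rationality and no deficit force a strictly lower guarantee. With a single seller, these constraints can cost almost all of it. With one marginal per side, an imbalance of two suffices if each side has at least two traders. This last result extends to sufficiently unbalanced multi-sided markets.
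\end{abstract}

\section{Introduction}

We study a market with $m$ buyers and $n$ sellers of a homogeneous good. Each buyer wants one unit, each seller has one, and values and costs are private. The designer knows the distribution of each trader's type but nothing about how the types are correlated. She evaluates a mechanism by its \emph{guarantee}: the lowest expected gains from trade over all joint distributions with the known marginals.

\citet{malik} poses this problem for one buyer and one seller. She finds that robust Bayesian mechanisms do no better than dominant strategy mechanisms, that a deterministic posted price is optimal, and that the max-min and min-max values agree. Her argument passes through \citet{hr}, whose characterization leaves only posted prices to choose from. A posted price can perform very poorly. Let values be uniform on $[\epsilon,1]$ and costs uniform on $[0,1-\epsilon]$. A planner who observes the types can guarantee $\epsilon\min\{m,n\}$. If all costs are equal and every value exceeds the cost by exactly $\epsilon$, a fixed price obtains at most a fraction $\epsilon/(1-\epsilon)$ of this amount.

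A trading platform usually has more than two users, so it can use the reports of some to set prices for others. What is its optimal robust mechanism, and how much does private information cost it? We show that in a large family of finite markets the cost is zero.

The answer depends on the comonotone distribution, under which all traders are at the same quantile of their marginals. Define the \emph{imbalance} of the market as the smallest gap between demand and supply under this distribution, over prices at which trade is possible. For $m,n\ge3$, Theorem~\ref{th:main} gives a mechanism that is dominant strategy incentive compatible (DSIC), ex-post individually rational (EIR) and budget-balanced, and makes no use of the marginals. If the imbalance is at least four, its guarantee equals that of the fully informed planner. No other mechanism can then do better, under any solution concept, and learning the joint distribution in advance would not raise the guarantee. When traders fall into a fixed number of groups with a common marginal, a condition on group sizes alone is sufficient. Most large group sizes satisfy it, and the groups' marginals can be arbitrary.

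Some imbalance is necessary. Theorem~\ref{th:converse} shows that if the imbalance is zero and the marginals have densities bounded away from zero, then DSIC and EIR mechanisms with no deficit fall strictly short of the planner. With one seller, they may secure an arbitrarily small fraction of the planner's guarantee, however many buyers there are (Proposition~\ref{pr:limits}).

When traders on the same side share a marginal, Theorem~\ref{th:clock} lowers the required imbalance to two, provided each side has at least two traders. Two sellers and four buyers are enough. This theorem also covers sufficiently unbalanced markets in which a deal needs one trader from each of several sides.

The correlation-robust approach goes back to \citet{carroll}. For auction revenue, \citet{heli} prove that the second-price auction is asymptotically optimal. They and \citet{zhang} obtain finite-market results under regularity conditions, which with three or more bidders concern auctions that sell only to a highest bidder. \citet{bachrach} compare the revenue guarantees of dominant strategy and Bayesian mechanisms. \citet{le} minimize the largest deficit of efficient trade and obtain a dual problem in which nature chooses correlation to \emph{maximize} surplus. Like them, we decompose surplus price by price. We know of no earlier exact solution of the correlation-robust gains-from-trade problem with several traders on each side.

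The mechanisms closest to ours are the trade reduction auction of \citet{mcafee} and its budget-balanced variants \citep{sbba,gonen}. They give up at most one trade, but nature can arrange that it is the only one. Let $m,n\ge2$, let all costs be $1/2$, and let one random buyer have value $1$ and the others $0$. McAfee's auction never trades, although the planner's guarantee for these marginals is positive. The mirror image of this example defeats the auction of \citet{sbba}. Our mechanism instead treats a trader efficiently whenever his \emph{rank} is far from the market-clearing rank. This gives a lower bound on its gains that is minimized by the comonotone distribution.

With independent types, efficient trade is generally impossible \citep{ms}, and efficiency is approached only as the market grows \citep{rsw}. \citet{bgg} show, under a stochastic dominance assumption, that a prior-free auction with additional buyers can match the first best of the original, smaller market. Our benchmark is the same market. It is also well known that efficient trade can finance itself at a profile where no trader can move the price \citep{mo}. The difficulty here is that the mechanism must perform well enough at every other profile too.

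Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} states when the planner's and the designer's problems are equivalent, and Section~\ref{sec:proofs} proves these theorems. Section~\ref{sec:clock} treats markets with one marginal per side. The remaining proofs are in the Appendix.

\section{Model}\label{sec:model}

There is a set $\mathcal B$ of $m$ buyers and a set $\mathcal S$ of $n$ sellers, and $N=m+n$. Trader $i$ has a type $\theta_i\in[0,1]$, which is a value for a buyer and a cost for a seller. Its distribution function is $F_i$, and atoms are allowed. Let $\mathcal H$ be the set of joint distributions with marginals $(F_i)$.

A \emph{mechanism} $M=(q,t)$ is a measurable map from type profiles to trade probabilities $q_i(\theta)\in[0,1]$ and transfers $t_i(\theta)\in\mathbb R$, with $\sum_{\mathcal B}q_i=\sum_{\mathcal S}q_j$.\footnote{These constraints on $q$ define a polytope with integral vertices, so $q$ is the mean of a lottery over feasible trades. As in \citet{malik}, utilities and transfers are expectations over the mechanism's own lottery.} A buyer's utility is $u_i=\theta_iq_i-t_i$ and a seller's is $u_j=t_j-\theta_jq_j$. The gains from trade are
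\[
\Gamma(M,\theta)=\sum_{i\in\mathcal B}\theta_iq_i(\theta)-\sum_{j\in\mathcal S}\theta_jq_j(\theta),
\]
and $\Gamma^*(\theta)$ denotes their maximum over feasible trades. We write $y_+=\max\{y,0\}$.

\subsection{Three classes of mechanisms}

\begin{defn}
A mechanism is {\bf DSIC} if truthful reporting maximizes each trader's utility whatever the others report. It is {\bf EIR} if $u_i(\theta)\ge0$ for all $i$ and $\theta$. It has {\bf no deficit} if $\sum_{\mathcal B}t_i\ge\sum_{\mathcal S}t_j$ at every profile, and it is {\bf budget-balanced (BB)} if equality always holds.
\end{defn}

We compare the nested classes
\begin{align*}
\mathcal M_D&=\{M: M\text{ is DSIC, EIR and BB}\},\\
\mathcal M_W&=\{M: M\text{ is DSIC, EIR and has no deficit}\},\\
\mathcal M_F&=\{\text{all mechanisms}\}.
\end{align*}
The last class describes a planner who observes the types and can compel trade. Robust Bayesian mechanisms in the sense of \citet{malik} form a class between $\mathcal M_D$ and $\mathcal M_F$. In her notation, the guarantees of a mechanism and of a class are
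\[
\Eff(M)=\inf_{H\in\mathcal H}\E_H[\Gamma(M,\theta)],\qquad \Eff(\mathcal M)=\sup_{M\in\mathcal M}\Eff(M).
\]
A mechanism that attains the supremum is an \emph{optimal robust mechanism} in $\mathcal M$.

\subsection{The planner's worst distribution}

Given a profile and a price $x\in[0,1]$, define demand, supply and excess demand by
\[
D(x)=|\{i\in\mathcal B:\theta_i>x\}|,\qquad S(x)=|\{j\in\mathcal S:\theta_j\le x\}|,\qquad Z(x)=D(x)-S(x).
\]
Exactly $n+Z(x)$ traders have types above $x$. The \emph{flow} of a mechanism across $x$ is their net purchase,
\[
\phi(x)=\sum_{i\in\mathcal B:\,\theta_i>x}q_i-\sum_{j\in\mathcal S:\,\theta_j>x}q_j
=\sum_{j\in\mathcal S:\,\theta_j\le x}q_j-\sum_{i\in\mathcal B:\,\theta_i\le x}q_i .
\]

The \emph{comonotone distribution} $H^*\in\mathcal H$ draws one $\omega$ uniformly from $(0,1)$ and sets $\theta_i=\inf\{x:F_i(x)\ge\omega\}$ for every $i$. Thus $\theta_i>x$ if and only if $\omega>F_i(x)$. The next two facts are standard; for the second see \citet{mn}. We include their proofs in the Appendix.

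\begin{obs}\label{ob:flow}
At every profile, $\phi\le\min\{D,S\}$, and
\[
\Gamma(M,\theta)=\int_0^1\phi(x)\,dx,\qquad \Gamma^*(\theta)=\int_0^1\min\{D(x),S(x)\}\,dx .
\]
\end{obs}

\begin{obs}\label{ob:convex}
For every $x$ and every convex function $\psi$, the distribution $H^*$ maximizes $\E_H[\psi(Z(x))]$ over $H\in\mathcal H$. Moreover, $\E_{H^*}[Z(x)_+]$ is the sum of the $m$ smallest of the $N$ numbers $1-F_i(x)$.
\end{obs}

We have $\min\{D,S\}=D-Z_+$, and the expectation of $D$ depends only on the marginals. The planner's guarantee is therefore
\[
\Eff(\mathcal M_F)=\E_{H^*}[\Gamma^*(\theta)]=:W^*.
\]

Let
\[
A=\Big\{x\in[0,1]:\ \max_{j\in\mathcal S}F_j(x)>\min_{i\in\mathcal B}F_i(x)\Big\}.
\]
These are the prices at which trade is possible under $H^*$. Under that distribution, $D(x)$ and $S(x)$ are never both positive if $x\notin A$, and never both zero if $x\in A$.

\begin{defn}
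The {\bf imbalance} $\kappa$ is the essential infimum of $|Z(x)|$ under $H^*$ over $(x,\omega)\in A\times(0,1)$. If $A$ has measure zero, $\kappa=\infty$.
\end{defn}

\section{Equivalence results}\label{sec:results}

The main result bounds the cost of incentives for all marginals, and shows that it vanishes in unbalanced markets.

\begin{theorem}\label{th:main}
Let $m,n\ge3$. There is a mechanism $M^*\in\mathcal M_D$, depending only on $m$ and $n$, such that for all marginals
\begin{equation}\label{eq:main}
\Eff(M^*)\ \ge\ W^*-\frac12\int_A\E_{H^*}\big[(4-|Z(x)|)_+\big]\,dx .
\end{equation}
In particular, if $\kappa\ge4$ then
\[
\Eff(M^*)=\Eff(\mathcal M_D)=\Eff(\mathcal M_W)=\Eff(\mathcal M_F).
\]
\end{theorem}

The loss term in \eqref{eq:main} is at most $2$ in a market of any size. When $\kappa\ge4$, the pair $(M^*,H^*)$ is a saddle point:
\[
\E_{H^*}[\Gamma(M,\theta)]\ \le\ W^*\ \le\ \E_H[\Gamma(M^*,\theta)]\qquad\text{for all }M\in\mathcal M_F,\ H\in\mathcal H .
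\]
The max-min and min-max values then agree over every class that contains $M^*$. This remains true if the designer may choose a Bayesian mechanism after observing $H$.

The condition $\kappa\ge4$ can often be checked without knowing the marginals. Suppose that each side is partitioned into \emph{groups} whose members share a marginal. Call the group sizes \emph{separated} if the total size of any collection of buyer groups differs by at least four from the total size of any collection of seller groups, unless both collections are empty.

\begin{cor}\label{co:groups}
If the group sizes are separated, then $\Eff(M^*)=W^*$ for every choice of the groups' marginals.
\end{cor}

Indeed, every group then has at least four members, and under $H^*$ the members of a group have the same type. So $D(x)$ and $S(x)$ are totals of group sizes, and they are not both zero on $A$.

For example, buyer groups of sizes $10$ and $30$ and seller groups of sizes $15$ and $20$ are separated. With $k$ groups of sizes between $1$ and $L$, separation fails for at most a fraction $7\cdot2^k/L$ of size vectors.\footnote{It is enough for the designer to know the distribution of a uniformly drawn member of each group. The proof bounds the gains by a function of $D$ and $S$. Permuting each group at random leaves these unchanged and equalizes the marginals within the group.}

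The second theorem is a converse.

\begin{theorem}\label{th:converse}
Let $m,n\ge1$, and suppose that every $F_i$ has a density bounded away from zero on $[0,1]$. If $\kappa=0$, then $\Eff(\mathcal M_W)<\Eff(\mathcal M_F)$.
\end{theorem}

For such marginals, the theorem applies whenever $m=n$, each side has one marginal, and $W^*>0$. The next result shows that the uniform bound of $2$ on the loss has the right order, and that an imbalance of one does not suffice in general.

\begin{prop}\label{pr:limits}
The following hold for suitable marginals, one for each side.
\begin{enumerate}[label=(\alph*)]
\item For every $m=n$, there are marginals with $\Eff(\mathcal M_W)\le W^*-1/8$.
\item For $n=1$, every $m$ and every $\delta>0$, there are marginals with $W^*>0$ and $\Eff(\mathcal M_W)\le\delta W^*$. If $m\ge2$, they have $\kappa=1$.
\end{enumerate}
\end{prop}

\section{Proofs of equivalence results}\label{sec:proofs}

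\subsection{Proof of Theorem \ref{th:main}}

We first construct a mechanism with no deficit that is efficient outside a band of four ranks. We then return its budget surplus to the traders, and finally evaluate the worst case.

\medskip
\noindent{\bf The band mechanism.} This is defined for all $m,n\ge2$. Rank all traders together by decreasing report, breaking ties by index. A trader's \emph{position} is his rank minus $n$. Efficiency would give the $n$ units to the traders in positions at most $0$. Call a trader \emph{high} if his position is at most $-2$, and \emph{low} if it is at least $3$. Positions $-1,0,1,2$ form the \emph{band}.

Let $a$ be the number of high buyers, $b$ the number of low sellers, and $e=b-a$. The first $n+2$ traders include $n-b$ sellers, and hence $b+2$ buyers. So the band contains $2+e$ buyers and $2-e$ sellers. The allocation is as follows.
\begin{itemize}
\item All high buyers buy and all low sellers sell.
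\item If $e>0$, the buyers in positions $-1,0,1$ buy $e$ units in total, with equal probabilities.
\item If $e<0$, the sellers in positions $0,1,2$ sell $|e|$ units in total, with equal probabilities.
\end{itemize}
Nobody else trades. At least $|e|+1$ traders share the $|e|$ units, so this is feasible, and each of them trades with probability at most $|e|/(|e|+1)$.

To define transfers, fix a trader $i$ and let $y_1\ge y_2\ge\cdots$ be the reports of the others. Let $\lambda_i$ be the probability with which $i$ would trade if he were inserted into their ranking at position $0$. It does not depend on his report.
\begin{itemize}
\item A buyer pays $\lambda_iy_{n+1}$ if his position is at most $1$, and a further $(1-\lambda_i)y_{n-2}$ if he is high.
\item A seller receives $\lambda_iy_{n-1}$ if his position is at least $0$, and a further $(1-\lambda_i)y_{n+2}$ if he is low.
\end{itemize}
If $n=2$ nobody is high, and if $m=2$ nobody is low. The corresponding terms are then absent.

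\begin{lemma}\label{le:band}
The band mechanism is DSIC and EIR, and has no deficit.
\end{lemma}

\begin{proof}
{\sc Step 1.} Fix the others' reports and move buyer $i$ among positions $-1,0,1$. The high traders, the low traders and the trader in position $2$ do not change. So he trades with probability $\lambda_i$ in all three positions. He trades with probability $0$ below them and $1$ above them.

Thus he faces a lot of size $\lambda_i$ at unit price $y_{n+1}$ and, if $n\ge3$, a lot of size $1-\lambda_i$ at unit price $y_{n-2}$. He receives each lot exactly when he ranks above the trader whose report is its price. A truthful report obtains every lot priced below his value and none priced above it. This gives DSIC and EIR for buyers. The argument for a seller is the same, with positions $0,1,2$.

\medskip
\noindent{\sc Step 2.} Let $p^+\ge p^-$ be the reports in positions $-1$ and $2$. Buyers pay $p^-$ per unit for their first lots and $p^+$ for their second lots. Sellers receive $p^+$ per unit for their first lots and $p^-$ for their second lots. Total purchases equal total sales, so the budget surplus is $p^+-p^-$ times the excess of purchases over sales at price $p^+$. Band sellers sell $(a-b)_+$ units, so this excess is
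\begin{equation}\label{eq:surplus}
\min\{a,b\}-\sum_{i\text{ high buyer}}\lambda_i-\sum_{j\text{ low seller}}\lambda_j .
\end{equation}

Moving a high buyer to position $0$ leaves $b$ unchanged and lowers $a$ by $0$ or $1$. It therefore turns $e$ into $e$ or $e+1$. Likewise, moving a low seller there turns $e$ into $e$ or $e-1$. There are three cases.
\begin{itemize}
\item If $e>0$, every $\lambda_j$ in \eqref{eq:surplus} is zero, and the first sum is at most $a=\min\{a,b\}$.
\item If $e<0$, every $\lambda_i$ in \eqref{eq:surplus} is zero, and the second sum is at most $b=\min\{a,b\}$.
\item If $e=0$, the two sums have $2a$ terms in all, each at most $1/2$.
\end{itemize}
In each case \eqref{eq:surplus} is nonnegative.
\end{proof}

Define $g(z)=2-|z|/2$ for $|z|\le2$, and $g(z)=|z|/2$ for $|z|\ge2$.

\begin{lemma}\label{le:bandflow}
The flow of the band mechanism satisfies $\phi\ge0$ and $\phi\ge\frac12(D+S)-g(Z)$. If $|Z|\ge2$, then $\phi=\min\{D,S\}$.
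\end{lemma}

\begin{proof}
The traders above $x$ are those in positions at most $Z$. They start with $n-S$ units, so $\phi$ equals their expected final holding minus $n-S$. Every high trader ends with a unit, and no low trader does.

If $Z\le-2$, their final holding is $n+Z$, so $\phi=D$. If $Z\ge2$, it is $n$, so $\phi=S$. In both cases $\phi=\min\{D,S\}=\frac12(D+S)-g(Z)$.

Now let $|Z|\le1$. Their holding is at least $n-2$, because they include all high traders. It is also at least $n-(2-Z)$, because only $2-Z$ of the other traders can hold a unit. Hence $\phi\ge\max\{S,D\}-2=\frac12(D+S)-g(Z)$. Finally, if $e\ge0$ then no seller above $x$ sells, and if $e\le0$ then no buyer at or below $x$ buys. Either way $\phi\ge0$.
\end{proof}

\noindent{\bf The mechanism $M^*$.} A familiar way to balance the budget is to exclude a random trader and pay him the surplus \citep[see][]{faltings}. This would deny every trader his trade with probability $1/N$, which we cannot afford. We therefore give each of the $N$ reduced markets weight $1/(N-1)$ instead of $1/N$.

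Let $m,n\ge3$. For each trader $r$, let $(q^r,t^r)$ be the outcome of the band mechanism in the market without $r$, and let $R^r\ge0$ be its budget surplus. Set
\[
q_i=\frac1{N-1}\sum_{r\ne i}q_i^r,\qquad
t_i=\frac1{N-1}\Big(\sum_{r\ne i}t_i^r\mp R^i\Big),
\]
with the minus sign for a buyer and the plus sign for a seller.

\begin{lemma}\label{le:star}
$M^*$ belongs to $\mathcal M_D$. At every profile and price, its flow satisfies
\begin{equation}\label{eq:key}
\phi\ge0\qquad\text{and}\qquad\phi\ge\frac{D+S-\max\{|Z|,4\}}2 .
\end{equation}
\end{lemma}

\begin{proof}
{\sc Step 1.} Each $q_i$ is an average of $N-1$ probabilities. Purchases equal sales because they do so in each reduced market. Trader $i$'s utility is the average of his utilities in $N-1$ band mechanisms, plus $R^i/(N-1)$. The last term is nonnegative and does not depend on his report. So $M^*$ is DSIC and EIR. The reduced markets collect $\sum_rR^r/(N-1)$, and exactly this amount is returned. So $M^*$ is BB.

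\medskip
\noindent{\sc Step 2.} Mark quantities in the market without $r$ by a superscript. Then
\[
\sum_r\phi^r=(N-1)\phi,\qquad\sum_rD^r=(N-1)D,\qquad\sum_rS^r=(N-1)S .
\]
Also, $Z^r=Z-1$ for $D$ choices of $r$, $Z^r=Z+1$ for $S$ choices, and $Z^r=Z$ for the rest.

Lemma~\ref{le:bandflow} gives $\phi\ge0$. If $Z\ge3$, then every $Z^r\ge2$, so $\phi^r=S^r$ for all $r$, and $\phi=S$. Similarly, $\phi=D$ if $Z\le-3$. In both cases $\phi=\frac12(D+S-|Z|)$, and \eqref{eq:key} holds.

Let $|Z|\le2$. We need $\phi\ge\frac12(D+S)-2$, and since $\phi\ge0$ we may assume $D+S\ge5$. By Lemma~\ref{le:bandflow}, it suffices to show that $\sum_rg(Z^r)\le2(N-1)$, that is,
\begin{equation}\label{eq:count}
\sum_r\big(2-g(Z^r)\big)\ge2 .
\end{equation}
A term of this sum equals $0,\frac12,1,\frac12$ when $|Z^r|$ equals $0,1,2,3$, respectively.
\begin{itemize}
\item If $Z=0$, then $D+S\ge5$ terms equal $\frac12$.
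\item If $|Z|=1$, then $\min\{D,S\}\ge2$ terms equal $1$.
\item If $|Z|=2$, then all $N\ge6$ terms are at least $\frac12$.
\end{itemize}
This proves \eqref{eq:count}.
\end{proof}

We can now prove the theorem. Fix $H\in\mathcal H$ and $x\in A$. The expectation of $D(x)+S(x)$ depends only on the marginals, and $\max\{|z|,4\}$ is convex in $z$. By \eqref{eq:key} and Observation~\ref{ob:convex},
\[
\E_H[\phi(x)]\ \ge\ \E_{H^*}\Big[\frac{D+S-\max\{|Z|,4\}}2\Big]
=\E_{H^*}\big[\min\{D,S\}\big]-\frac12\E_{H^*}\big[(4-|Z|)_+\big].
\]
For $x\notin A$, we have $\E_H[\phi(x)]\ge0=\E_{H^*}[\min\{D,S\}]$. Integrating over $x$ and using Observation~\ref{ob:flow} gives \eqref{eq:main}. If $\kappa\ge4$, the integral in \eqref{eq:main} is zero, and
\[
W^*\le\Eff(M^*)\le\Eff(\mathcal M_D)\le\Eff(\mathcal M_W)\le\Eff(\mathcal M_F)=W^*. \tag*{$\blacksquare$}
\]

\subsection{Proof of Theorem \ref{th:converse}}

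We perturb $H^*$ so that every mechanism in $\mathcal M_W$ suffers a first-order loss, while the first-best gains do not rise to first order. By the envelope formula \citep{myerson}, a DSIC and EIR mechanism satisfies
\begin{equation}\label{eq:env}
u_i(\theta)\ge\int_0^{\theta_i}q_i(y,\theta_{-i})\,dy\quad(i\in\mathcal B),\qquad
u_j(\theta)\ge\int_{\theta_j}^1q_j(y,\theta_{-j})\,dy\quad(j\in\mathcal S).
\end{equation}
If it has no deficit, the utilities sum to at most $\Gamma(M,\theta)$.

\begin{lemma}\label{le:loss}
Let $c<v$ and $k\ge1$. Take a profile at which $k$ buyers have value $v$, $k$ sellers have cost $c$, all other values are at most $c$, and all other costs are at least $v$. Choose one of these $2k$ traders uniformly, and redraw his type uniformly from $[c,v]$. For every $M\in\mathcal M_W$, the resulting profile $\theta$ satisfies
\[
\E\big[\Gamma^*(\theta)-\Gamma(M,\theta)\big]\ge(v-c)/8 .
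\]
\end{lemma}

\begin{proof}
Let $y$ be the redrawn type and $\tilde q$ the chosen trader's probability of trade at $\theta$. At the original profile, utilities are nonnegative and sum to at most $k(v-c)$. By \eqref{eq:env}, they sum to at least $2k(v-c)\E[\tilde q]$. Hence $\E[\tilde q]\le1/2$.

Consider prices in $(c,y)$ if the chosen trader is a buyer, and in $(y,v)$ if he is a seller. At these prices $D=S=k$ and $\phi\le k-1+\tilde q$. The interval has length $(v-c)\xi$, with $\xi$ uniform on $[0,1]$. By Observation~\ref{ob:flow}, the loss is at least $(v-c)\xi(1-\tilde q)$. Finally,
\[
\E[\xi(1-\tilde q)]\ \ge\ \tfrac12\E[1-\tilde q]-\E\big[(\tfrac12-\xi)_+\big]\ \ge\ \tfrac14-\tfrac18=\tfrac18 .
\]
\end{proof}

\noindent{\sc Step 1.} We construct the perturbation. Since $\kappa=0$, there is an $x_0\in A\cap(0,1)$ such that $Z(x_0)=0$ with positive probability under $H^*$. So there is a set $T$ of $n$ traders with $\max_{i\in T}F_i(x_0)<\min_{j\notin T}F_j(x_0)$. Let $P=\mathcal B\cap T$ and $Q=\mathcal S\setminus T$. These sets have the same size, which is positive because $x_0\in A$. By continuity, there are intervals $[\alpha,\beta]\subset(0,1)$ and $J\subset(0,1)$ of positive length such that
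\[
F_i(\beta)<\omega<F_j(\alpha)\qquad\text{for all }i\in T,\ j\notin T,\ \omega\in J.
\]

Define a distribution $\pi$ of profiles as follows. Draw $\omega$ uniformly from $J$ and give the traders outside $P\cup Q$ their comonotone types. Draw $v$ uniformly from the top third of $[\alpha,\beta]$ and $c$ uniformly from its bottom third. Give all of $P$ the value $v$ and all of $Q$ the cost $c$. Then redraw one type as in Lemma~\ref{le:loss}. Under $\pi$, every $M\in\mathcal M_W$ loses at least $(\beta-\alpha)/24$ relative to the first best.

For $i\in P\cup Q$, the marginal $\pi_i$ has a bounded density. For the other traders, $\pi_i\le F_i/|J|$ as measures. So for small $\epsilon>0$, each $(F_i-\epsilon\pi_i)/(1-\epsilon)$ is a probability distribution. Let $C_\epsilon$ be the comonotone distribution with these marginals, and let
\[
H_\epsilon=(1-\epsilon)C_\epsilon+\epsilon\pi\in\mathcal H .
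\]
Then
\begin{equation}\label{eq:pert}
\Eff(\mathcal M_W)\le\E_{H_\epsilon}[\Gamma^*]-\epsilon(\beta-\alpha)/24 .
\end{equation}

\medskip
\noindent{\sc Step 2.} Fix $x$. Put $\mu_i=1-F_i(x)$ and $U=\{i:\theta_i>x\}$. Let $T'$ be any set of $n$ traders with the largest $\mu_i$. We claim that under $\pi$ the sets $U$ and $T'$ are nested, that is, one contains the other.

Let $U^*=\{i:F_i(x)<\omega\}$. Its members have strictly larger $\mu_i$ than its non-members, so it is nested with $T'$.
\begin{itemize}
\item If $x>\beta$, then $U\subseteq U^*\subseteq T$. Thus $|U^*|\le n$, and $U\subseteq U^*\subseteq T'$.
\item If $x<\alpha$, then $U\supseteq U^*\supseteq T$. Thus $|U^*|\ge n$, and $U\supseteq U^*\supseteq T'$.
\item If $x\in[\alpha,\beta]$, then $T'=T$, and $U$ agrees with $T$ outside $P\cup Q$. Every type in $P$ is at least every type in $Q$. So either $P\subseteq U$, which gives $T\subseteq U$, or $Q\cap U=\emptyset$, which gives $U\subseteq T$.
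\end{itemize}
Hence $Z(x)_+=(|U|-n)_+=|U\setminus T'|$ under $\pi$.

\medskip
\noindent{\sc Step 3.} Put $\nu_i=\pi(\theta_i>x)$, and let $\sigma(\cdot)$ denote the sum of the $m$ smallest coordinates of a vector. Observations~\ref{ob:flow} and~\ref{ob:convex} and the identity $\min\{D,S\}=D-Z_+$ give
\[
\frac{\E_{H_\epsilon}[\Gamma^*]-W^*}{\epsilon}
=\int_0^1\Big(\frac{\sigma(\mu)-\sigma(\mu-\epsilon\nu)}{\epsilon}-\E_\pi[Z(x)_+]\Big)dx .
\]
The integrand is bounded by $m$ in absolute value. For fixed $x$ and small enough $\epsilon$, a set $T'$ of $n$ largest coordinates of $\mu-\epsilon\nu$ is also a set of $n$ largest coordinates of $\mu$. The integrand then equals $\sum_{i\notin T'}\nu_i-\E_\pi[Z(x)_+]$, which is zero by Step 2.

By dominated convergence, $\E_{H_\epsilon}[\Gamma^*]=W^*+o(\epsilon)$. Taking $\epsilon$ small in \eqref{eq:pert} gives $\Eff(\mathcal M_W)<W^*$. \hfill$\blacksquare$

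\section{Optimal robust mechanism with one marginal per side}\label{sec:clock}

When traders on the same side share a marginal, a clock auction attains the planner's guarantee with less imbalance. Unlike $M^*$, it makes no payments to those who do not trade. We present it in a more general model that allows complementary inputs.

\subsection{Multi-sided markets}

There are sides $0,1,\dots,d$, where $d\ge1$. The \emph{short} side $0$ has $n$ traders, and each \emph{long} side $\ell\ge1$ has $m_\ell>n$ traders. A deal requires one trader from every side, and a trader joins at most one deal.

In this section $\theta_i\in[-1,1]$ is trader $i$'s value for joining a deal, so a seller's type is minus his cost. His utility is $\theta_iq_i-t_i$, the gains from trade are $\sum_i\theta_iq_i$, and BB means $\sum_it_i=0$. All traders on side $\ell$ have marginal $G_\ell$. Define
\[
w=\inf\big\{\E[(X_0+\dots+X_d)_+]:\ X_\ell\text{ has distribution }G_\ell\text{ for each }\ell\big\}.
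\]
Nature can give every trader on side $\ell$ the same type $X_\ell$. So no mechanism guarantees more than $nw$. We will attain this bound without identifying a worst distribution.

\subsection{A clock auction with reserve traders}

We build on the ascending auction of \citet{gonen}, which may end with some willing traders unmatched. We hold a few traders in reserve at low prices, so that these leftover traders can still be offered a deal.

Let $\rho=2d-1$ and $n\ge2d$. Before reports are made, draw a uniformly random priority order on each side. Ties between reports are broken by index. Every other choice among traders that the rules leave open follows the priority order.

Each side has a current price $p_\ell$ and a set of active traders. A \emph{visit} to side $\ell$ works as follows. Let $\bar p=-\sum_{k\ne\ell}p_k$. If some active trader on that side reports less than $\bar p$, remove the lowest one and raise $p_\ell$ to his report. Otherwise raise $p_\ell$ to $\bar p$. In the latter case the prices sum to zero, and we call them \emph{balanced}.

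\begin{enumerate}
\item On each long side $\ell$, keep the $n$ highest traders, and let $z_\ell$ be the next highest report. Place $\rho$ of these $n$ traders in reserve. The other $n-\rho$ are called \emph{regular}, and are active. All of side $0$ is active. Set $p_\ell=z_\ell$ for $\ell\ge1$ and $p_0=-d-1$.

\item Visit side $0$ until $d-1$ traders have been removed or prices are balanced. If they are balanced, match all remaining traders on side $0$ at the current prices, using regular traders first, and stop. Otherwise set $z_0=p_0$ and move $d-1$ active traders of side $0$ into reserve.

\item Visit the sides in the cyclic order $0,1,\dots,d,0,1,\dots$ until prices are balanced. Form as many deals as possible among active traders at these prices. Unmatched active traders are \emph{leftover}.

\item Offer each leftover trader on a long side $\ell$ a deal with reserve traders from all other sides, at price $-\sum_{k\ne\ell}z_k$. Then offer each leftover or unused reserve trader on side $0$ a deal with reserve traders from the long sides, at price $-\sum_{k\ge1}z_k$. A trader accepts if his report is at least the price offered. His partner from side $k$ then pays $z_k$.
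\end{enumerate}

Stage 3 begins with $n-\rho+1$ active traders on side $0$ and $n-\rho$ on each long side. By the cyclic order, it ends with no leftover trader on side $1$ and at most one on each other side. Stage 4 therefore needs at most $d-1$ reserve partners from side $0$. It forms at most $d\le\rho$ deals, since at most $d$ traders of side $0$ are available. So the reserves are sufficient. If the auction stops in stage 2, more than $n-d\ge n-\rho$ deals form, so every regular trader is matched.

\subsection{Results on the clock auction}

\begin{theorem}\label{th:clock}
Suppose that $n\ge2d$ and that $m_\ell\ge n^2/(n-2d+1)$ for every long side $\ell$. The clock auction is DSIC, EIR and BB for every realization of the priority orders. For all marginals $G_0,\dots,G_d$, its guarantee is $nw$. Hence it is an optimal robust mechanism among all mechanisms.
\end{theorem}

For fixed $d$ and large $n$, it suffices that each long side has $2d$ more traders than the short side. For $d=1$, the conditions are $n\ge2$ and $m_1\ge n+2$. Either buyers or sellers may form the short side, and Observations~\ref{ob:flow} and~\ref{ob:convex} give the value of $w$.

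\begin{cor}\label{co:two}
In the model of Section~\ref{sec:model}, let all buyers have marginal $F$ and all sellers have marginal $G$. If $\min\{m,n\}\ge2$ and $|m-n|\ge2$, then
\[
\Eff(\mathcal M_D)=\Eff(\mathcal M_F)=\min\{m,n\}\int_0^1\big(G(x)-F(x)\big)_+\,dx ,
\]
and the clock auction attains this value.
\end{cor}

\section{Concluding remarks}

With a single seller, dominant strategies, individual rationality and budget balance can destroy almost all of the gains that a planner could guarantee. In sufficiently unbalanced markets they destroy none, and the optimal robust mechanism does not need to know the marginals.

Our necessary and sufficient conditions do not meet. For general marginals, we do not know whether an imbalance of two or three suffices. With one marginal per side, the only market sizes left open are those with $|m-n|=1$ and $\min\{m,n\}\ge2$. When the imbalance is zero, Theorem~\ref{th:main} bounds the loss, but we have not found the optimal robust mechanism.

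\begin{thebibliography}{99}

\bibitem[Babaioff et~al.(2020)]{bgg}
Babaioff, M., K. Goldner, and Y.~A. Gonczarowski (2020): ``Bulow-Klemperer-Style Results for Welfare Maximization in Two-Sided Markets,'' in \emph{Proceedings of SODA}.

\bibitem[Bachrach et~al.(2026)]{bachrach}
Bachrach, N., Y.-C. Chen, I. Talgam-Cohen, X. Yang, and W. Zhang (2026): ``Revenue Guarantee Equivalence between Dominant-Strategy and Bayesian Mechanisms,'' arXiv:2610.29208.

\bibitem[Carroll(2017)]{carroll}
Carroll, G. (2017): ``Robustness and Separation in Multidimensional Screening,'' \emph{Econometrica}, 85, 453--488.

\bibitem[Faltings(2004)]{faltings}
Faltings, B. (2004): ``A Budget-Balanced, Incentive-Compatible Scheme for Social Choice,'' in \emph{Agent-Mediated Electronic Commerce VI}.

\bibitem[Gonen and Segal-Halevi(2020)]{gonen}
Gonen, R. and E. Segal-Halevi (2020): ``Strongly Budget Balanced Auctions for Multi-Sided Markets,'' in \emph{Proceedings of AAAI}; arXiv:1911.08094.

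\bibitem[Hagerty and Rogerson(1987)]{hr}
Hagerty, K.~M. and W.~P. Rogerson (1987): ``Robust Trading Mechanisms,'' \emph{Journal of Economic Theory}, 42, 94--107.

\bibitem[He and Li(2022)]{heli}
He, W. and J. Li (2022): ``Correlation-Robust Auction Design,'' \emph{Journal of Economic Theory}, 200, 105403.

\bibitem[Le et~al.(2026)]{le}
Le, T., S. H\"am\"al\"ainen, and C. Barilla (2026): ``The Fiscal Limits of Efficient Trade,'' arXiv:2610.34460.

\bibitem[Makowski and Ostroy(1987)]{mo}
Makowski, L. and J.~M. Ostroy (1987): ``Vickrey-Clarke-Groves Mechanisms and Perfect Competition,'' \emph{Journal of Economic Theory}, 42, 244--261.

\bibitem[Malik(2022)]{malik}
Malik, K. (2022): ``Optimal Robust Mechanism in Bilateral Trading,'' arXiv:2212.14367.

\bibitem[McAfee(1992)]{mcafee}
McAfee, R.~P. (1992): ``A Dominant Strategy Double Auction,'' \emph{Journal of Economic Theory}, 56, 434--450.

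\bibitem[Meilijson and N\'adas(1979)]{mn}
Meilijson, I. and A. N\'adas (1979): ``Convex Majorization with an Application to the Length of Critical Paths,'' \emph{Journal of Applied Probability}, 16, 671--677.

\bibitem[Myerson(1981)]{myerson}
Myerson, R.~B. (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6, 58--73.

\bibitem[Myerson and Satterthwaite(1983)]{ms}
Myerson, R.~B. and M.~A. Satterthwaite (1983): ``Efficient Mechanisms for Bilateral Trading,'' \emph{Journal of Economic Theory}, 29, 265--281.

\bibitem[Rustichini et~al.(1994)]{rsw}
Rustichini, A., M.~A. Satterthwaite, and S.~R. Williams (1994): ``Convergence to Efficiency in a Simple Market with Incomplete Information,'' \emph{Econometrica}, 62, 1041--1063.

\bibitem[Segal-Halevi et~al.(2016)]{sbba}
Segal-Halevi, E., A. Hassidim, and Y. Aumann (2016): ``SBBA: A Strongly-Budget-Balanced Double-Auction Mechanism,'' arXiv:1607.05139.

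\bibitem[Zhang(2021)]{zhang}
Zhang, W. (2021): ``Correlation-Robust Optimal Auctions,'' arXiv:2105.04697.

\end{thebibliography}

\section{Appendix}

\subsection{Proofs of the observations}

\noindent{\bf Proof of Observation \ref{ob:flow}.}
Writing $\theta_i=\int_0^1\mathbf 1\{\theta_i>x\}\,dx$ gives the formula for $\Gamma$. The two expressions for $\phi$ show that $\phi\le D$ and $\phi\le S$. If the units go to the $n$ highest types, the traders above $x$ start with $n-S$ units and end with $\min\{n+Z,n\}$. So this allocation has $\phi=\min\{D,S\}$ at every $x$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Observation \ref{ob:convex}.}
Let $U=\{i:\theta_i>x\}$, so that $Z(x)=|U|-n$. For $0\le k\le N$, let $T_k$ be a set of $k$ traders with the largest values of $1-F_i(x)$. Then $(|U|-k)_+\le|U\setminus T_k|$, with equality if one of $U$ and $T_k$ contains the other. This is always so under $H^*$. Hence, for every $H\in\mathcal H$,
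\[
\E_H[(|U|-k)_+]\le\sum_{i\notin T_k}\big(1-F_i(x)\big)=\E_{H^*}[(|U|-k)_+].
\]
The case $k=n$ gives the second claim. The first follows because a convex function on $\{0,\dots,N\}$ is an affine function plus a nonnegative combination of the functions $(\,\cdot-k)_+$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pr:limits}}

(a) Let $H$ be the distribution in Lemma~\ref{le:loss} with $k=n$, $v=1$ and $c=0$, and take its marginals. Under $H$, it is efficient for everyone to trade. The expected gains from doing so depend only on the marginals, so $\E_H[\Gamma^*]\le W^*$. Lemma~\ref{le:loss} gives the claim.

\medskip
\noindent(b) Fix $\epsilon\in(0,1)$. Draw $(v,c)$ with density $Kv^{-3}$ on $\{\epsilon\le v\le1,\ 0\le c\le v/m\}$, where $K$ is a normalizing constant. The seller has cost $c$. One uniformly chosen buyer has value $v$, and the others have value $0$. Call this distribution $H$ and take its marginals. The planner can always give the good to a fixed buyer, so
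\[
W^*\ge\E[v/m-c]=\frac{K\ln(1/\epsilon)}{2m^2}.
\]

Fix $M\in\mathcal M_W$ and the identity of the chosen buyer. Let $q(v,c)$ be his probability of trade when the other buyers report $0$, and let $I(v)=\int_0^vq(y,0)\,dy$. The seller trades with probability at least $q(v,c)$. At the profile $(v,0)$, the bounds \eqref{eq:env} and the absence of a deficit give
\[
I(v)+\int_0^vq(v,c)\,dc\le v\,q(v,0).
\]
Thus $v^{-2}\int_0^vq(v,c)\,dc\le(I(v)/v)'$ almost everywhere. The gains at $(v,c)$ are at most $vq(v,c)$, so their expectation is at most
\[
K\int_\epsilon^1v^{-2}\int_0^vq(v,c)\,dc\,dv\le K\,I(1)\le K .
\]
Hence $\Eff(\mathcal M_W)\le2m^2W^*/\ln(1/\epsilon)$, which is at most $\delta W^*$ for small $\epsilon$.

Finally, let $m\ge2$. The set $A$ has positive measure because $W^*>0$. For $x\in A$, under $H^*$ the pair $(D,S)$ is $(m,0)$, $(m,1)$ or $(0,1)$, and the last has probability at least $1-1/m$. So $\kappa=1$. \hfill$\blacksquare$

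\subsection{Proof of Theorem \ref{th:clock}}

{\sc Step 1.} We verify the constraints. The prices in each deal sum to zero, so the auction is BB.

Fix the priority orders and the reports of all traders but $i$. His report is used only in a sequence of tests: the selection in stage 1 if he is on a long side, the visits to his side while he is active, and possibly an offer in stage 4. If he fails a test, he never trades. While he passes, the course of the auction does not depend on his report.

Each test has a threshold, with higher reports passing and lower reports failing. In stage 1 it is the $n$th highest report of the others on his side. At a visit it is the minimum of $\bar p$ and the other active reports on his side. In stage 4 it is the price offered. If he passes, the threshold becomes his current price. These prices never fall. In stage 4 this is because $\sum_kp_k=0$ and $p_k\ge z_k$, so that $-\sum_{k\ne\ell}z_k\ge p_\ell\ge z_\ell$. If he trades, he pays his last threshold.

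So either no report lets him trade, or there is a price $p$ such that he trades at $p$ with every report above $p$ and does not trade with any report below $p$. A report of $p$ gives one of these two outcomes. This proves DSIC and EIR.

\medskip
\noindent{\sc Step 2.} Fix a profile and the priority orders. We build a table with $n$ rows and columns $0,\dots,d$. Each row holds one trader from side $0$, and each regular trader appears in exactly one row. The entries are the traders' types, and empty cells of a column $\ell\ge1$ are filled with $z_\ell$. The rows are of four kinds.
\begin{enumerate}[label=(\roman*)]
\item Each deal gives a row with its side-$0$ member and its regular members. Each entry lies between the price paid by the corresponding member of the deal and his type. So the row sum lies between $0$ and the gains from the deal.

\item The traders removed in one cycle of stage 3 form a row. It has a side-$0$ member, because each cycle begins with side $0$. Every entry is at most the final price of its side, so the row sum is at most $0$.

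\item Each long-side trader who refuses an offer in stage 4 shares a row with a different trader removed in stage 2. There are at most $d-1$ of the former and exactly $d-1$ of the latter. The latter have types at most $z_0$, so the refusal implies that the row sum is negative.

\item Every other trader on side $0$ has a row of his own. He was removed in stage 2 or refused an offer in stage 4. Either way his type is below $-\sum_{k\ge1}z_k$, so the row sum is negative.
\end{enumerate}
If the auction stops in stage 2, only kinds (i) and (iv) occur. In all cases, the gains from trade are at least the sum of the positive parts of the row sums.

\medskip
\noindent{\sc Step 3.} Let $(Y_0,\dots,Y_d)$ be a uniformly chosen row. Given the profile, $Y_0$ is the type of a uniformly chosen trader on side $0$. On a long side $\ell$, each of the $n$ highest traders is regular with probability $(n-\rho)/n$. He therefore appears in the chosen row with probability $(n-\rho)/n^2\ge1/m_\ell$. It follows that, for every $x$,
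\[
\Pr(Y_\ell>x\mid\theta)\ \ge\ \frac{|\{i\text{ on side }\ell:\theta_i>x\}|}{m_\ell}.
\]
Indeed, if $x\ge z_\ell$, every trader counted on the right is among the $n$ highest. If $x<z_\ell$, the left side equals $1$.

Now draw $\theta$ from any $H$ with the given marginals. Each $Y_\ell$ then first-order stochastically dominates $G_\ell$. On an enlarged probability space, there are thus random variables $X_\ell\le Y_\ell$ with distributions $G_\ell$. By Step 2, the expected gains are at least
\[
n\,\E[(Y_0+\dots+Y_d)_+]\ \ge\ n\,\E[(X_0+\dots+X_d)_+]\ \ge\ nw .
\]
No mechanism guarantees more than $nw$, which completes the proof. \hfill$\blacksquare$

\end{document}
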